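# Finding a consistent $k$-variable pattern: chains of word equations are subpolynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the problem $\mathrm E_k$ of finding a pattern with at most $k$ variables that fits complete positive and negative examples. Its difficulty is governed by the length of chains of word equations, in which each equation removes a solution of the preceding ones. We prove that such a chain in $k$ unknowns, witnessed by words of length at most $n$, has at most $2^{O((\log n)^{1-1/(6k+9)})}=n^{o(1)}$ equations. The same bound holds for independent systems. Consequently, for every fixed $k$, a consistent pattern or a pattern with the fewest errors can be found in time $2^{n^{o(1)}}$. Thus $\mathrm E_k$ is not NP-hard unless all of NP can be decided in that time, although the robust problem for incomplete data is NP-complete for one variable.

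## 1 Introduction.

A pattern is a word over constants and variables, and it generates the words that arise when nonempty words are substituted for its variables. Angluin [3] gave a polynomial-time algorithm that finds a descriptive one-variable pattern for positive examples, and left the case of $k\ge2$ variables open.

Ko and Hua [13] showed that the direct extension of her method to two variables meets an NP-complete subproblem. This did not decide whether the problem itself is hard. Ko and Tzeng [15] proved that consistency is $\Sigma_2^p$-complete when the number of variables is unbounded. Kearns and Pitt [12] learned $k$-variable patterns under product distributions, with unions of patterns as hypotheses.

For a fixed number of variables, hardness is known for incomplete examples. Ko, Marron and Tzeng [14] proved it for two variables. Sakamoto [19] proved that the robust extension problem RE is NP-complete for one variable, and asked whether ordinary consistency is NP-hard as well.

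Two patterns that explain an example by the same substitution give a solution of a word equation. This leads to a question going back to Culik and Karhumäki [4]: how many equations in $k$ unknowns can be independent? Independent systems are finite [2, 8], and embedding words in matrices gives a bound polynomial in their length. Saarela [18] and Holub and Žemlička [10] gave sharper polynomial bounds under rank assumptions. Nowotka and Saarela [17] obtained constant bounds for one unknown with constants and for three unknowns without constants; see also Hamai [9]. Chains are studied in [11]. To our knowledge, no subpolynomial bound was known for general $k$.

We prove such a bound for every $k$ (Theorem 1). We then deduce the algorithm for $\mathrm E_k$, and a learner that outputs one $k$-variable pattern from $n^{o(1)}$ examples under any distribution (Theorem 2). We do not obtain polynomial time, or a bound depending on $k$ alone.

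The proof collects relations whose first letters form a forest, as in the left graphs of Adian [1]. A further equation is reduced by these relations, using subword reversing [5], until it yields a new edge. This can happen only $k$ times. The difficulty is to make one reduction serve many substitutions at once. Our bookkeeping is a form of Fox calculus [7], related to the polynomials of [18].

## 2 Preliminaries.

Let $\Sigma$ be a finite alphabet of any size and $X=\{x_1,\dots,x_k\}$. A *pattern* is a word in $(\Sigma\cup X)^+$. A *substitution* is a morphism $h:(\Sigma\cup X)^*\to\Sigma^*$ fixing $\Sigma$. The language $L(\pi)$ consists of the words $h(\pi)$ with all $h(x)$ nonempty. Solutions of equations may erase variables. Constants in $O(\cdot)$ depend only on $k$.

**Definition 1** The problem $\mathrm E_k$ asks for a pattern whose language contains all given positive examples and no given negative example. The *best-fit problem* asks for a pattern that misclassifies the fewest examples.

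**Definition 2** A *chain of length $m$* consists of equations $U_j=V_j$ over $\Sigma\cup X$ and substitutions $h_j$, for $1\le j\le m$, such that
$$h_j(U_i)=h_j(V_i)\quad(i<j),\qquad h_j(U_j)\ne h_j(V_j).$$
Its *size* is the greatest length of the words $h_j(x)$, $h_j(U_j)$ and $h_j(V_j)$.

A system is *independent* if each equation fails under some solution of all the others. Such a system, with these solutions, is a chain in any order.

We use two standard facts. First, $H$ affine functions on $\mathbb R^{k+1}$ have at most $(2H+1)^{k+1}$ sign patterns. Second, a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$ (Fine and Wilf [6]).

A *run* is a factor that is at least twice as long as its least period and cannot be extended with that period. Suppose that a run follows the prefix $s$ and starts with its primitive root $u$. Its *shifts* are the elements $su^is^{-1}$, $i\in\mathbb Z$, of the free group. They commute. They map prefixes that end in the run to prefixes of $su^\omega$, provided the resulting length is at least $|s|$.

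The next lemma is a variant of an argument of Mignosi, Restivo and Salemi [16].

**Lemma 1** Suppose that a tenth power of a primitive word of length $p$ ends at position $x$. Suppose also that a tenth power of a primitive word of length $p(x')$ ends at each $x'\in(x-2p,x-p]$. Then $p(x')=p$ or $p(x')>7p$ for some such $x'$.

*Proof.* Let $u^{10}$ be the first power, and suppose that every $p(x')<p$. By Fine and Wilf, the other powers are shorter than $2p$. Hence every position $i$ of $\cdots uuu\cdots$ ends a tenth power of a primitive word shorter than $p$. Let $\mu(i)$ be the least length of such a word, and choose $i$ with $\mu=\mu(i)$ maximal.

If $\mu(i-\mu)<\mu$, the corresponding power is shorter than $2\mu$ and also ends at $i$, which is impossible. So $\mu(i-\mu)=\mu$. By iteration the infinite word has period $\mu<p$, a contradiction.

Thus some $p(x')\ge p$. The two powers overlap in at least $8p$ positions, and Fine and Wilf give the claim. □

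## 3 Building a forest of relations.

Fix a chain of size at most $n$, where $n$ is large in terms of $k$. Put
$$T=\lceil(\log n)^{1/(6k+9)}\rceil,\quad M=n^{1/T},\quad B=n^{1/T^2},\quad \lambda=\lceil\log^2n\rceil .$$
Let $Q$ be a sufficiently large constant power of $M$. Until the end of Section 5 we assume $m\ge2^kQ^{k+1}$ and seek a contradiction.

Call the indices $j$ *tracks*. To *narrow at cost $A$* is to keep at least a $1/A$ fraction of the current tracks. At cost $2^k$, all $h_j$ erase the same variables, and we delete these variables. Next, repeat every letter of every image $n$ times, so that $h_j(a)=a^n$. All image lengths are now multiples of $n$.

Consider the vectors $(1,|h_j(x_1)|,\dots,|h_j(x_k)|)$. As long as narrowing at cost $Q$ can reduce their span, do so. This leaves a set $J_0$ of at least $Q$ tracks. A *height* is an integer combination of the functions $j\mapsto|h_j(y)|$ on $J_0$, for letters $y$. Then
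$$\text{a nonzero height vanishes on fewer than }|J_0|/Q\text{ tracks.}\tag{1}$$
Every set $J$ of tracks below has at least $|J_0|/\sqrt Q$ members, as we check in Theorem 1. So narrowing never identifies distinct heights.

A *point* over $J$ is a tuple $p=(p_j)_{j\in J}$ of words whose lengths form a height, written $p(j)=|p_j|$. Inequalities between points refer to their heights in all tracks. Tuples multiply coordinatewise in the free group, and $g=q'q^{-1}$ has height $g(j)=q'(j)-q(j)$.

**Definition 3** A *forest* over $J$ consists of a finite alphabet $Y$ extending the original one, a point for each letter, and relations $y\beta=y'\alpha$ that hold in every track. The point of a letter is nonempty in every track, and for an original letter $y$ it is $(h_j(y))_j$. The words $\alpha,\beta$ over $Y$ may be infinite. The pairs $\{y,y'\}$ must be the edges of an acyclic graph on $Y$.

Let $K\ge1$ bound the number of relations, and put
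$$W=2K\lambda^7,\quad R_0=K,\quad R_{r+1}=(W+1)(2R_r+3),$$
$$R=R_{2T^2+1},\quad N=R^{6T},\quad \varepsilon=1/(MN^2).$$
We shall always have $N\le M$. The forest is *steady* if the length of each letter varies over $J$ by a factor of at most $1+\varepsilon$.

Choose positive, rationally independent weights on $J$ with sum 1. The *time* $\tau(f)$ of a function $f$ is its weighted mean. Distinct heights have distinct times. In a steady forest, each $u\in Y^*$ satisfies $|u(j)-\tau(u)|\le\varepsilon\tau(u)$.

A *link* from $p$ to $p'$ is a pair $(\beta,\alpha)$ of finite or infinite words with $p\beta=p'\alpha$. In particular, $p$ and $pu$ are joined by a link. A *walk* is a sequence of consecutive links. Its points are its *corners*, and a closed walk is a *cycle*. We often use the *prefix property*: if all corners of a walk have length at least $x$ in some track, they agree there up to length $x$.

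Choose a root in each tree. We define formal sums of symbols $[q,y]$, where $q$ is a point and $y$ is a root. For words, put
$$\rho(p,y_1y_2\cdots)=\sum_i\rho(py_1\cdots y_{i-1},y_i).$$
For a root, put $\rho(p,y)=[p,y]$. If $y\beta=y'\alpha$ joins $y$ to its parent $y'$, put
$$\rho(p,y)=\rho(p,y'\alpha)-\rho(py,\beta).$$
Each recursive call approaches a root or lengthens the point. So this defines sums with finitely many terms before any given time.

The *residual* of a link is $\rho(p,\beta)-\rho(p',\alpha)$, and that of a walk is the sum over its links. Replacing points by their heights gives a sum $\bar\rho$. Its terms are called *firm*. A firm term yields a term of $\rho$ of the same height after any narrowing.

For a word $a_1a_2\cdots$ over $\Sigma$, let $S(a_1a_2\cdots)=\sum_i a_i\zeta^i$, where the letters are regarded as linearly independent.

**Lemma 2**

(a) The sum $\rho(p,y)$ is $[p,\mathrm{root}(y)]$ plus terms at points $pu$ with $u\in Y^+$.

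(b) The two sides of a relation have the same $\rho(p,\cdot)$. Residuals commute with left translation and with narrowing.

(c) For a walk from $p$ to $p'$, replacing each $[q,y]$ in its residual by $\zeta^{q(j)}S(y_j)$ gives $S(p'_j)-S(p_j)$. Hence, if $p_j$ and $p'_j$ differ at position $x$, there is a firm term with $q(j)<x$.

*Proof.* Parts (a) and (b) follow from the definition. For (c), the series $\zeta^{p(j)}S(y_j)$ satisfy the recursion defining $\rho(p,y)$, since the relations hold in track $j$. The contributions of the links then telescope. □

Let $\sigma_i$ be a walk from $d_i$ to $g_id_i$ for $i=1,2$, and let $\kappa$ be a walk from $d_1$ to $d_2$. Their *commutator* is the sequence
$$\sigma_1,\ \ g_1\kappa,\ \ g_1\sigma_2,\ \ (g_1g_2\kappa)^{-1},\ \ (g_2\sigma_1)^{-1},\ \ g_2\kappa,\ \ \sigma_2^{-1},\ \ \kappa^{-1}.$$
It is a cycle over the tracks in which $g_1,g_2$ commute and all the translated corners are words. Its residual is then
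$$(1-g_2)\rho(\sigma_1)-(1-g_1)\rho(\sigma_2)-(1-g_1)(1-g_2)\rho(\kappa).\tag{2}$$

**Definition 4** Fix a real function $F$ on $J$, the *reference*, and a number $w>0$.

- A point $p$ is *high* if $p\ge F+\lambda w$. It is *admissible* if it is high, or if $p\ge F-w$ and $p-F$ varies by at most $w$.
- A *loop* at $p$ is a walk of at most $3R$ links from $p$ to $gp$, where $g$ has nonzero height. In each track, its corners must have a common prefix $v$ such that $g_jv$ is a word, one of $v,g_jv$ is a prefix of the other, and both have length at least $F(j)+\lambda w$.
- A *bridge* joins two points that agree up to length $F+\lambda w$ and have loops whose elements $g,g'$ commute. Its residual is zero.
- A *$w$-cycle* is a cycle whose steps are links and bridges, whose corners are admissible, and whose residual has a term at a point $q$ with $q(j)\le F(j)+w$ for some $j$.

For walks with bridges, the prefix property and Lemma 2(c) remain true up to length $F+\lambda w$.

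**Lemma 3** Suppose there is a $w$-cycle with at most $N$ steps and $w\le n/10$. After narrowing at cost $N^{O(1)}$, the forest extends to one with at most $N^2$ relations, in which two old trees are joined and no new tree appears.

*Proof.* We first describe how to add letters. Suppose a walk starts at $c$ and all later corners $p_i$ are strictly longer in every track. Then $c$ is a prefix of each $p_i$. Add letters with values $c^{-1}p_i$. The links become relations forming a path attached to one old letter.

Let $z$ be the point of the given term. Heights are multiples of $n$, so Lemma 2(a) shows that $z$ is a corner, and $|z-F|\le2w$. By admissibility, every corner is strictly longer than $z$ in all tracks or has the same height. In the latter case it equals $z$, by the prefix property.

Cut the cycle at its visits to $z$, and keep a part with a term at $z$. The two words issuing from $z$ are nonempty, and by Lemma 2(a) they begin in different trees.

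Narrow so that the heights of the corners of all loops are ordered in the same way in every track. By (1), each $g$ then has a constant nonzero sign. Reversing its loop if necessary, we may take the sign positive. The $g$-translates of the corners of the loop are points, by Definition 4.

We can therefore rotate the loop to start at a lowest corner $c$, and then start it at its last visit to $c$. The first paragraph attaches a letter $G=c^{-1}gc$ to an old tree.

For the two loops of a bridge, $g$ and $g'$ are positive powers of a common element in each track. Hence $cG^\omega=c'G'^\omega$. Replace the bridge by this link and by the parts of the loops leading to $c$ and $c'$.

Finally, apply the first paragraph to the resulting cycle from $z$. Its last link attaches the other end of the new path to a different tree. □

It remains to reduce $w$ from about $n^2$ to $n/10$ at small cost.

## 4 Analyzing a sweep.

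Fix a steady forest and a $w$-cycle with at most $N$ steps, where $n/10<w\le2n^2$. Put $w'=w/M$ and $\delta=w'/\lambda^9$. Number the corners from left to right. We use two operations.

*Move.* Suppose that the two words at a corner $p$ begin with letters $y_0,y_s$ joined by a path $y_0,\dots,y_s$ in the forest, possibly with $s=0$. Replace $p$ by the *children* $py_0,\dots,py_s$, joined by the links that the relations supply. These new links have *apex* $p$. The *type* of such a link is its relation together with its orientation. A move preserves the residual, by Lemma 2(b).

*Split.* If two corners are the same point, exchange their outgoing links. This gives two cycles, and their residuals add up to the old one. We fix a term in advance and keep a cycle in which it occurs, with the inherited order of corners.

Call $\tau(F)+\lambda w$ the *horizon*. The initial corners earlier than the horizon are the *sources*. For a corner $c$, interpolate linearly between the heights of its ancestors, and write the value at time $s$ as $o_c(s)+s$. Extend the *offset* $o_c$ constantly in both directions. It is $\varepsilon$-Lipschitz in the maximum norm.

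Join two sources if their offsets differ by at most $2\varepsilon(\lambda+1)w$. The connected components, together with their descendants, are the *clusters*. Extensions $fu$ of sources in different clusters cannot have equal heights before the horizon. Up to the horizon, all offsets in a cluster $C$ are within $\delta$ of the offset $o_C$ of one fixed source.

A *sweep* repeats the following as long as possible. Choose a cluster and consider its earliest corners, provided they precede the horizon. Split if two of them are equal, and otherwise make a move at one of them. At the end, let $t_C$ be the minimum of the horizon and the times of the remaining corners of $C$.

**Lemma 4** The sweep terminates. If $t_C$ precedes the horizon, each final corner $z$ of $C$ at time $t_C$ carries a term of the residual. It still does after narrowing, unless it becomes equal to another corner.

*Proof.* Finitely many points $fu$ precede the horizon, and a move is made at each at most once. Splits decrease the number of corners. So the sweep terminates.

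If $z=pu$ for another corner $p$, even after narrowing, then $p$ belongs to $C$, so $u$ is empty. Before narrowing this cannot happen, since no split applies.

Whenever it does not happen, both words at $z$ are nonempty, for otherwise the cycle would be a single empty link with zero residual. Since no move applies, they begin in different trees. Lemma 2(a) gives the term. □

Now fix a source that has final descendants. For $s<t_C$, its *arc* $A_s$ is the sequence of its descendants at the moment when the sweep of its cluster passes time $s$. These corners are *alive at $s$*. We choose times different from the times of corners, and suppress the arbitrarily small perturbations this requires.

Each corner of an arc has an ancestor, possibly itself, in every earlier arc, and ancestors preserve order. Consecutive corners of $A_s$ are joined by a link created by a move. If its apex is $q$, its *age* is $a=s-\tau(q)$. Either of its corners has the form $d=qu$, where $u$ is a prefix of the corresponding side of the relation. Moreover,
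$$o_d(s)+s=q+\psi(a),\tag{3}$$
where $\psi$ interpolates the heights of the prefixes of that side. Both operations preserve these properties. In particular, the offsets of the two corners at time $s$ differ by at most $2\varepsilon a$.

The graph $G(t,b)$ has as vertices the corners alive at some time in $[t-b,t]$. Its edges are all ancestor–descendant pairs, and all links that have age at most $3b$ in one of these arcs. Along an edge, the offset at time $t$ changes by at most $8\varepsilon b$.

An *$r$-bundle at $(t,b)$* is a segment of $A_t$ whose links have age at most $3b$. It starts at a corner $c$, its *base*, and ends at the first corner whose distance from $c$ in $G(t,b)$ exceeds $R_r$. We shall show that a bundle forces periodicity.

Given a corner $c$ and a function $o$, *level $x$* in track $j$ means length $o(j)+x$. All error allowances below are at least 1, so rounding lengths does not affect the estimates.

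**Definition 5** A *period* at $c$ consists of prefixes $q,q'$ of $c$ and a walk $\sigma$. The element $g=q'q^{-1}$ has positive time, called the *size* of the period. The walk leads from a corner $d$ with prefix $q$ to $gd$.

The period *$e$-covers* level $x$ in track $j$ if $g(j)=0$, or if the factor of $c_j$ from length $\min(q(j),q'(j))$ to level $x$ has period $|g(j)|$ and length at least $e|g(j)|$.

It is *within distance $D$* in a graph if $\sigma$ consists of at most $2D$ edges among corners within distance $D$ of $c$, followed by one link.

Our periods will satisfy, for an error allowance $\eta$,
$$|g(j)-\tau(g)|\le2\eta+\varepsilon\tau(g),\qquad |q(j)-o(j)-\tau(q)|\le\eta+\varepsilon(t-\tau(q)).\tag{4}$$

**Lemma 5** Let $s\le t$ and $1\le\eta\le b/\lambda^7$. Let $H$ be a graph of links on the corners alive in $[s-b,t]$, containing $G(s,b)$ and all ancestor–descendant pairs. Suppose a segment of $A_t$ from $c$ to $c'$ is a path in $H$, with ends at distance more than $R_{r+1}$. Suppose that its corners, and all corners within distance $R_{r+1}$ of $c$, have offsets within $\eta$ of $o$ during $[s-b,t]$. Then one of the following exists.

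(i) An $r$-bundle at $(s,b)$ whose base is within distance $R_{r+1}-R_r$ of $c$ and agrees with $c$ up to level $s-\eta$.

(ii) A period at $c$ within distance $R_{r+1}$ that satisfies (4) and $\lambda^5$-covers $[s-b,s-\eta]$ in every track. Its points $q,q'$ lie below level $s-b$.

*Proof.* Choose corners of the segment at distances $i(2R_r+3)$ from $c$, for $0\le i\le W$. From the ancestor of each in $A_s$, follow $A_s$ towards the ancestor of $c'$. Stop on meeting a link older than $3b$, or when the distance from the start in $G(s,b)$ exceeds $R_r$. One of these must happen, since $c'$ is far away. All corners visited agree with $c$ up to level $s-\eta$, by the prefix property.

The second stopping condition gives (i). Otherwise we find $W+1$ distinct links, with ages between $3b$ and $n^3$. Two of them have the same type and ages $a\ge a'\ge a(1-\lambda^{-6})$. Let $q,q'$ be their apexes and $d,d'$ the corners at which we met them.

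Both apexes are prefixes of $c$. They have different times, since otherwise they would be the same point, and a move uses each relation at most once. Put $g=q'q^{-1}$.

The points $d'$ and $gd$ extend $q'$ by prefixes of the same word over $Y$, so a link joins them. Let $\sigma$ go from $d$ through $c$ to $d'$ and then to $gd$. Formula (3) gives (4).

Up to level $s-\eta$, the word $c_j$ continues in the same way after $q_j$ and after $q'_j$. The resulting periodic factor begins at least $a/2$ before level $s-b$, while $|g(j)|\le2a/\lambda^6$. This proves (ii). □

A period is *long for $(t,b)$* if, in every track, it $(\lambda^5/2)$-covers one common interval of length $b/(3\lambda)$ whose right end is in $[t-b,t]$. An *exit* is a $w'$-cycle with at most $R^2$ steps, obtained by narrowing at cost $4B^2R^2$.

**Lemma 6** Assume there is no exit. Let $r\le2T^2$ and $b\le\min(nB^r/10,\,w'/20)$, and let $c$ be the base of an $r$-bundle at $(t,b)$. Put $o=o_c(t)$ and $\eta=b/(B\lambda^7)$. Then there is a list of at most $\lambda^r$ periods at $c$ with the following properties.

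(a) Each is within distance $R_r$ in $G(t,b)$, satisfies (4), and has $q,q'$ below level $t-b/20$.

(b) In any track where none of their heights $g(j)$ vanishes, each position in $[t-3b/4,t-b/4]$ is $(\lambda^5-3r)$-covered by one of them.

(c) One of them is long for $(t,b)$.

*Proof.* If $b\le n/10$, all ages in the bundle are less than the time of any letter. Then all its links come from one move, so there are at most $K$ of them. This is impossible, which in particular settles $r=0$.

For the induction step, put $b'=b/B$ and $e=\lambda^5-3(r-1)$. The offsets of corners within distance $R_r+1$ of $c$ stay within $\eta/2$ of $o$ during $[t-b,t]$.

*A large list.* Take times $s$ spaced $b'/4$ apart in $[t-9b/10,t-b/10]$. At each, apply Lemma 5 with scale $b'$ to the part of $G(t,b)$ alive from $s-b'$ onwards. In case (i), apply the induction hypothesis.

Either way we get at most $\lambda^{r-1}$ periods satisfying (a). In tracks where none of them vanishes, they $e$-cover the *window* $[s-3b'/4+\eta,s-b'/4-\eta]$. Give these periods the *date* $s$. Their walks, and walks of at most $R_r$ edges connecting them to $c$, use only corners of time at least $s-b'$.

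The windows cover $[t-7b/8,t-b/8]$. Let $\mathcal L$ be the union of their lists, so $|\mathcal L|\le BR$.

By (4), every corner of these walks has height within
$$10\eta+\varepsilon|\tau-t|\tag{5}$$
of $o+\tau$, where $\tau\ge t-b$ is its time. The same holds for its translates by two of the elements $g$, and for extensions of all these points by words over $Y$.

*Extending a period.* For two periods of $\mathcal L$, form their commutator, using a connecting walk $\kappa=\kappa_1\kappa_2$ through $c$. Call the pair *common* if the commutator is a cycle in at least a $1/(4|\mathcal L|^2)$ fraction of the tracks.

**Claim:** If the pair is common and the second period has date $s_2$, then in every track $c_j$ has period $|g_1(j)|$ from length $\min(q_1(j),q_1'(j))$ up to level $s_2-2b'$.

Put $D=\bar\rho(\sigma_1)-(1-g_1)\bar\rho(\kappa_1)$. By (2), the firm terms of the commutator before time $s_2-b'$ are those of $(1-g_2)D$. If $D$ had a term before that time, its earliest term would survive, because $\tau(g_2)>0$. By (5), the commutator would then be an exit with reference $o+t$.

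So $D$ has no such term. By (5), all its terms lie above level $s_2-2b'$ in every track. Lemma 2(c) turns $D$ into
$$S(q'_{1,j})-\zeta^{g_1(j)}S(q_{1,j})-(1-\zeta^{g_1(j)})S(c_j).$$
The first two summands have degree at most $q_1'(j)$. Comparing the higher coefficients proves the claim.

*Shortening the list.* By (1), there is a track $j^*$ in which no period of $\mathcal L$ vanishes and only common pairs give cycles. In this track, assign to each position $x\in[t-7b/8,t-b/8]$ a period that $e$-covers it and has date at least $x$. Its element $g$ is a shift of a run. Let $p(x)$ be the least period of that run.

Start at the last position, and apply Lemma 1 repeatedly to move left, until $x-2p(x)<t-7b/8$. The positions visited form at most $\lambda/100$ blocks, each with a constant value $p$ and a single run. To a block with extreme positions $x^-\le x^+$, assign the interval $[x^--2p,x^+]$. These intervals cover the range up to its last position.

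Let $x$ be the leftmost position of the block that is at least $3b'$ after the start of its run. If $p\ge b'$, then $x=x^-$. Otherwise either $x\le x^-+5b'$, or there is no such $x$ and the interval has length at most $5b'$.

The periods assigned to $x$ and $x^+$ are shifts of the same run in $j^*$, so they commute there. All corners of their walks and connecting walks agree with $c$ up to level $x-2b'$. This level lies at least $b'$ inside the run, and a negative shift has length at most $2\eta$. Hence the translated corners are words in $j^*$, and the pair is common.

By the claim, the period assigned to $x$ extends to level $x^+-2b'$ in every track. Let $\mu_j$ be the level at which it starts. From (4),
$$x-\mu_j\ge(1-3\varepsilon)(x-\mu_{j^*})-30\eta,\qquad |g(j)|\le(1+3\varepsilon)|g(j^*)|+5\eta.$$
Also $x-\mu_{j^*}\ge e|g(j^*)|$, $p\le|g(j^*)|$ and $\eta=b'/\lambda^7$. It follows that this period $(e-3)$-covers $[x-2p+b',x^+-2b']$ in every track.

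Keep this period. The rest of the block's interval consists of at most two intervals of length at most $6b'$. Keep also the lists of the at most 60 windows meeting them.

Altogether we keep at most $(\lambda/100)(1+60\lambda^{r-1})\le\lambda^r$ periods, and they satisfy (a) and (b). The block with the longest interval gives (c). □

## 5 Bounding the length of chains.

**Lemma 7** Let a steady forest have a $w$-cycle with $N_0\le N$ steps, where $n/10<w\le2n^2$. After narrowing at cost $B^2N^{O(\log N)}$, it has a $(w/M)$-cycle with at most $N_0R^3$ steps.

*Proof.* We use the notation of Section 4, and stop at once if an exit exists.

*Step 1: a new reference.* Suppose that the cycle has a term of height at most $F+h$ in some track. Initially $h=w$, and we shall always have $h\le\lambda w/4$.

Sweep, preserving this term, and put $F_C=o_C+t_C$. All final corners of $C$ have height at least $F_C-\delta$. The term extends a final corner, whose cluster satisfies $F_C\le F+h+3w$.

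Narrow to a set $J'$ on which all functions $F_C-F_{C'}-i\delta$, for $0\le i\le3\lambda^{10}$, have constant sign. This costs $N^{O(1)}$, and no narrowing is needed if there is only one cluster. Let $F'$ be the least $F_C$ on $J'$, and let $z$ be an earliest corner of its cluster. Then $z\le F+h+5w$ on $J$.

Suppose that $z$ equals another final corner $z'$ on $J'$. Let $f,f'$ be their sources. Walk from $z$ down to $f$, along the shorter side of the unswept cycle to $f'$, and up to $z'$.

The ends of this walk differ in some track of $J$. By Lemma 2(c), it has a firm term of height at most $F+h+5w$ there, and hence at most $F+h+7w$ in all tracks. Over $J'$, merge its two end links into one. We get a cycle with at most $N_0/2+1$ steps, all of whose corners are old corners.

Repeat Step 1 with this cycle and with $h+7w$. After at most $\log N+2$ repetitions only the two sources just used remain, and they lie in one cluster. So the repetition stops. By Lemma 4, $z$ then carries a term over $J'$.

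*Step 2: classes of periods.* Call a cluster *near* if $F_C-F'\le3\lambda w'$ on $J'$. In that case $F_C-F'$ is within $\delta$ of a constant $d_C\ge0$.

The surviving sources of near clusters form the *near group*. In it we measure levels from $F'$, so time $s$ in $C$ corresponds to level $s-t_C+d_C$, with error at most $2\delta$. Every other surviving source forms its own *far group*, with levels measured from its $F_C$.

By the prefix property, the final corners of a group agree up to level $-2\delta$. Call this common prefix the *word of the group*. Corners of earlier arcs agree with it up to the level of their arc, with error $2\delta$.

Put $b=w'/20$, and call a period *small* if its size is at most $b/\lambda^3$. Give each group the *frame* with top level $-b$ and scale $b$.

Suppose some source of the group has a small period $g_*$ that satisfies (4) with $\eta=\delta$ and is long for this frame, with right end $x$. Then replace the frame by the one with top $x$ and scale $b_1=b/(100\lambda)$, and delete the tracks with $g_*(j)=0$. By (1), at least half of $J'$ survives all these deletions. Call the remaining set $J''$.

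For each source, let $H$ be the graph $G$ of its frame together with all links of the top arc. Apply Lemma 5 with $s=t$, $r=2T^2$ and $\eta=\delta$, followed by Lemma 6 if a bundle occurs. For every corner of the top arc, either the whole arc is within distance $R$, or there is a long period within distance $R$.

Within each group, put the small periods so found in one *class*, and classify the others by $\lfloor\log\tau(g)\rfloor$. There are at most $\lambda$ classes. In each track of $J''$, the elements of a class are shifts of one run of the word of the group:

- A small class occurs only if the frame was replaced. Its periods overlap the run of $g_*$ in at least $b_1/(4\lambda)$ positions, far more than their lengths, so Fine and Wilf apply. Let the *anchor* $v$ be the prefix at level $x-3b_1$. It ends at least $b_1$ inside this run.
- Any other period has $g(j)\ge\tau(g)/2$ and extends at least $\lambda^4\tau(g)\ge\lambda b$ to the left. Fine and Wilf apply to any two in a class. Let the anchor $v$ be the prefix at level $-3b$.

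In both cases, the anchor is a prefix of every corner of the walks of the class.

Over $J''$, some cycle made of final steps has a term of height at most $F'+b$. If $z$ still carries a term, the whole final cycle will do. Otherwise $z$ has become equal to another corner, from which it differs in a track of $J'$. Apply Lemma 2(c) in that track to the part of the cycle between them. The resulting firm term extends a corner of a near cluster, so it has the required height in all tracks. Fix such a cycle and term.

*Step 3: a short cycle.* Form a graph from the final cycle, the graphs $H$, and links from the final corners to their ancestors in the top arcs. Identify equal points, and label each directed edge by its residual.

Add a vertex for each class, and join it to the start $d$ of each walk $\sigma$ in the class. Label the edge from $d$ as follows, with the opposite label in the opposite direction.

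- In a far group, use $0$.
- For a large class of the near group, use $(1+g+\dots+g^{i-1})\rho(\sigma)$, where $i=\lceil6\lambda w'/\tau(g)\rceil\le121\lambda^4$.
- For the small class of the near group, choose a time function $\tau'$ on $J''$. Use $\sum_{i\ge0}g^i\rho(\sigma)$ if $\tau'(g)>0$, and $-\sum_{i<0}g^i\rho(\sigma)$ otherwise. Here we allow symbols at tuples of group elements. Either label becomes $\rho(\sigma)$ when multiplied by $1-g$.

Take as centers the class vertices, one corner of each top arc, and the initial corners that are not sources. There are at most $N_0(\lambda+1)$ centers, and every final corner is within distance $R+2$ of one. Since the final cycle is connected, any two of its corners are at distance at most $N_0(\lambda+1)(2R+5)$.

Join all corners of our fixed cycle to one of them by shortest paths. This writes its residual as a sum of labels of short closed walks, and hence of short simple cycles. So some simple cycle with $O(N_0\lambda R)$ edges has the fixed term in its label.

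*Step 4: removing the class vertices.* Replace a passage through a far class by a bridge, whose loops are the two walks $\sigma$. The anchor supplies the prefix required in Definition 4.

For a large class of the near group, follow $\sigma,g\sigma,\dots,g^{i-1}\sigma$ on each side, and join the ends by a bridge with loops $g^i\sigma$. The words $g^iv$ follow the periodic continuation of one run beyond $F'+2\lambda w'$, so this is a bridge. These replacements preserve the label.

All corners of far groups, old high points and old bridges lie above $F'+2\lambda w'$. So do the initial corners that are not sources. Every other corner lies above $F'-w'/2$. By (4), either it lies above $F'+2\lambda w'$, or its height minus $F'$ varies by $O(\lambda^4\delta)<w'/2$. If the small class of the near group is not visited, we therefore have a $w'$-cycle with reference $F'$.

Otherwise that class is visited once, through walks $\sigma_1,\sigma_2$. Let $\kappa$ be the rest of the cycle, and take the commutator. All corners, including those of the loops of bridges, have the small class's anchor as a prefix. So their translates are points, and bridges remain bridges. Heights change by $O(b/\lambda^3)$, which the margins above absorb.

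By (2), the new residual is, up to sign, the old label multiplied by $(1-g_1)(1-g_2)$. Multiplication by $1-g$, with $\tau'(g)\ne0$, leaves a term no later than the earliest old term. So there is a term of height at most $F'+b$ in some track, and we again have a $w'$-cycle.

In both cases there are $O(N_0\lambda^5R^2)\le N_0R^3$ steps. □

**Theorem 1** For every $k$, a chain of word equations in $k$ unknowns, with or without constants and of size at most $n$, has length at most
$$\Delta(n)=2^{O\left((\log n)^{1-1/(6k+9)}\right)}.$$
In particular, this bounds independent systems with witnesses of that size.

*Proof.* Under the assumption of Section 3, begin with the forest that has no relations, and repeat the following round.

Suppose that all letters have length at most $n^4$. Comparing their lengths with the powers of $1+\varepsilon$ makes the forest steady at cost $(MN)^{O(1)}$.

Let $i$ be the least remaining track. The words $h_i(U_i)$ and $h_i(V_i)$ differ within their first $n^2$ positions. Writing $1$ for the empty point, Lemma 2(c) gives a firm term of $\rho(1,U_i)-\rho(1,V_i)$ of height less than $n^2$ in track $i$. By steadiness, its height is at most $2n^2$ in all tracks.

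Delete track $i$. The equation $U_i=V_i$ is now a link, and it is a $2n^2$-cycle with reference 0. Apply Lemma 7 at most $2T$ times, until $w\le n/10$. The number of steps stays at most $R^{6T}=N$. Then Lemma 3 joins two trees.

Each application of Lemma 7 creates corners within one letter of the horizon and translates corners by $O(n^3)$. So a round increases the greatest letter length by $O(Tn^3)$, and the bound $n^4$ holds for $k+1$ rounds.

In each round $\log N=O(T^3(\log K+\log\log n))$, and the next $K$ is at most $N^2$. Thus $\log N=O(T^{3k+3}\log\log n)$ throughout $k+1$ rounds, and $T\log^2N=o(\log M)$. Since $B^T=M$, each round costs $M^{O(1)}$.

A large enough constant exponent in $Q$ therefore makes the total cost at most $\sqrt Q$. It also makes $4BR$ and $2N$ at most $\sqrt Q$, as our uses of (1) require.

So $k+1$ rounds can be completed. But letters of one tree have values with the same first symbol in every track, so no tree contains two constants. Each round thus reduces the number of trees without a constant, and initially there are at most $k$. This is a contradiction. Hence $m<2^kQ^{k+1}=M^{O(1)}$. □

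## 6 Analyzing the difficulty of $\mathrm E_k$.

Consider $s$ nonempty example strings of length at most $n$. Let $\mathcal H$ be the set of pairs $(w,h)$ in which $w$ is an example and $h$ maps each variable to a nonempty factor of $w$. Then $|\mathcal H|\le sn^{2k}$.

As in Angluin's pattern automata [3], we record how many constants a pattern has and how often each variable occurs. Call this vector its *count*. The *state* of $\pi$ consists of its count and the set
$$\mathcal A(\pi)=\{(w,h)\in\mathcal H\mid h(\pi)\text{ is a prefix of }w\}.$$

**Lemma 8** The patterns with a given count have at most $(|\mathcal H|+1)^{\Delta(n)}$ states.

*Proof.* Consider only patterns with this count, and fix one of them, $\pi_0$. Choose a minimal $\mathcal B\subseteq\mathcal A(\pi_0)$ such that $\mathcal B\subseteq\mathcal A(\pi)$ implies $\mathcal A(\pi_0)\subseteq\mathcal A(\pi)$. Then $\mathcal B$ determines $\mathcal A(\pi_0)$, as the intersection of all sets $\mathcal A(\pi)$ containing it.

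By minimality, each $\beta\in\mathcal B$ has a pattern $\pi_\beta$ with $\mathcal A(\pi_\beta)\cap\mathcal B=\mathcal B\setminus\{\beta\}$. Equal counts give equal lengths under every substitution. So the equation $\pi_0=\pi_\beta$ holds for the substitutions of all members of $\mathcal B$ except $\beta$.

These equations form an independent system with witnesses of size at most $n$. By Theorem 1, $|\mathcal B|\le\Delta(n)$. □

**Theorem 2** Fix $k$.

(a) The problem $\mathrm E_k$ and the best-fit problem can be solved deterministically in time $(sn)^{O(\Delta(n))}$. This is $2^{\ell^{o(1)}}$ for inputs of length $\ell$.

(b) $\mathrm E_k$ is not NP-hard unless every problem in NP can be solved in time $2^{\ell^{o(1)}}$.

(c) On strings of length at most $n$, the $k$-variable pattern languages have VC dimension $O(\Delta(n)\log n)=n^{o(1)}$. For fixed accuracy and confidence, they are agnostically PAC learnable under every distribution from $n^{o(1)}$ examples in time $2^{n^{o(1)}}$, with one $k$-variable pattern as the hypothesis.

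*Proof.* The state of $\pi y$ can be computed from the state of $\pi$ and the letter $y$. Breadth-first search therefore finds all states of patterns of length at most $n+1$, with a pattern for each. Only constants occurring in the examples are needed. Longer patterns generate no example, just as $x_1^{n+1}$ does.

By Lemma 8, there are at most $(n+2)^{k+1}(sn^{2k}+1)^{\Delta(n)}$ states. A state determines which examples its patterns generate. This proves (a). Composing with a polynomial-time reduction proves (b).

If the $s$ examples are shattered, then $2^s$ is at most the number of states, so $s=O(\Delta(n)\log n)$. For fixed accuracy and confidence, minimizing the number of errors on a sample of size proportional to the VC dimension is an agnostic PAC learner [20]. With (a), this proves (c). □

Thus, under the Exponential Time Hypothesis, RE for one variable [19] cannot be reduced in polynomial time to consistency with complete data for any fixed number of variables.

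Two questions remain open. Can $\Delta(n)$ be replaced by a constant depending only on $k$? By Lemma 8, this would put every $\mathrm E_k$ in P. Short of that, is $\Delta(n)$ polylogarithmic, which would give quasi-polynomial time?
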